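# Frames That Forget: The Mixing Error of Sliding-Window State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

SaFARi builds a state-space model (SSM) from any frame, but truncation lets the discarded coefficients contaminate the retained ones. For the scaled measure, the Legendre basis removes this mixing error for every input. We ask how closely a frame can match that guarantee on a sliding window. Time-symmetric frames, including Legendre and Fourier, have worst-case mixing error at least $1/8$ at every size $N$. For nondecreasing $L_N$, some frame has mixing error $O(e^{-L_N})$ if and only if $\sum L_N/N^2<\infty$. When the frame may depend on $N$, we determine the asymptotic trade-off between mixing and truncation errors for every stationary signal class, and show that a damped Fourier basis attains it. At truncation error $\epsilon$, the least mixing error is $\exp\big(-(1+o(1))\,\pi N\tan(\pi\epsilon^2/2)\big)$.

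## 1 Introduction

Many sequence models maintain a short summary of a recent window of their input. A useful summary should describe the signal inside the window, and it should be unaffected by whatever has left the window. SSMs update such summaries online with a fixed amount of memory. The Legendre Memory Unit (Voelker et al., 2019) and HiPPO (Gu et al., 2020; 2023) derive the update from polynomial or Fourier bases, and SaFARi (Babaei et al., 2025a) derives it from an arbitrary frame.

Babaei et al. distinguish two errors in a model with $N$ frame elements. The *truncation error* is the part of the signal that these elements cannot represent. The *mixing error* is the error in the $N$ coefficients that the model claims to compute. When little is known about the input, they recommend a frame whose mixing error vanishes for all inputs, such as the scaled Legendre basis (LegS).

However, LegS uses the whole history, and it has no exact counterpart for a sliding window. The kernel of a finite SSM is analytic, so it cannot vanish beyond the window unless it is zero. The freedom to choose the frame turns this obstruction into a quantitative question: **how small can the choice of frame make the sliding-window mixing error, and at what cost in truncation error?**

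Our contributions are the following.

- **Attainable rates:** We characterize the monotone rates at which the mixing error of a fixed frame can decay. For example, $e^{-N/\log^2N}$ is attained by the SaFARi model of an orthonormal basis, while $e^{-N/\log N}$ is impossible for every frame and every $N$-state SSM. For time-symmetric frames the error does not decay at all.
- **Optimal frames:** We show that demanding mixing error $e^{-L}$ has the effect of blurring the signal's power spectrum by a Lorentzian of width $L$. The resulting lower bound applies to all frames and all state matrices. It is matched, with the leading constant, by a SaFARi model with closed-form matrices.

Section 2 reviews earlier work and Section 3 defines the two errors. Section 4 treats a fixed frame, and Section 5 treats the trade-off. Section 6 discusses computational cost, and Section 7 concludes. Proofs are in the Appendix.

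## 2 Background

### 2.1 State-space models on a sliding window

We rescale time so that the window has length one, and take the input $u$ to be zero at negative times. The coefficients of the window in a frame $\{\phi_n\}$ of $L^2[0,1]$ are

$$c_n(T)=\int_0^1u(T-1+t)\,\overline{\phi_n(t)}\,dt .$$

An $N$-state SSM estimates the first $N$ of them by

$$\dot y=-Ay+Bu,\qquad y(0)=0,\qquad A\in\mathbb C^{N\times N},\ B\in\mathbb C^N. \tag{1}$$

For a differentiable frame with dual $\{\widetilde\phi_n\}$, translated-SaFARi uses

$$A_{nj}=\overline{\phi_n(0)}\,\widetilde\phi_j(0)+\int_0^1\overline{\phi_n'(t)}\,\widetilde\phi_j(t)\,dt,\qquad B_n=\overline{\phi_n(1)}. \tag{2}$$

The dual may be taken before or after truncating, which gives the ToD and DoT constructions. They coincide for the orthonormal bases built here. Our lower bounds allow any $A$ and $B$.

### 2.2 Related constructions and bounds

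Equally spaced eigenvalues with a common damping are a familiar device. They appear in the damped sliding DFT (Jacobsen & Lyons, 2003), in resonator reservoirs (Hermans & Schrauwen, 2010), and in S4D-Lin (Gu et al., 2022). François et al. (2025) use them to approximate one delay filter and match their lower bound up to constants. Glover et al. (1991) obtain polynomial rates of $L^2$ rational approximation for delay systems. These bounds concern a prescribed kernel. In our problem the $N$ kernels may be chosen freely, but every combination of them must be accurate.

Sums of the form $\sum L_N/N^2$ come from the theory of quasi-analyticity, in particular the Denjoy–Carleman theorem and Beurling's criterion in terms of approximation errors (see Koosis, 1988). Gonchar (1971) studied quasi-analytic classes defined by rational approximation. Theorem 2 below is a statement of this kind for exponential sums with unrestricted complex exponents.

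### 2.3 Limitations of the existing error analysis

The mixing bound of Babaei et al. (2025a) concerns the scaled measure. For the translated measure, Babaei et al. (2025b) observe that computed kernels leak past the window and have dead zones inside it, and they reduce both effects empirically with wavelets. Solozabal et al. (2026) tighten wavelet frames to improve numerical stability. Zhou et al. (2026) characterize exact closure, and the extra states it requires, for prescribed analyses of discrete histories. To our knowledge, no frame was known whose worst-case translated mixing error tends to zero, and no lower bound over all frames was available. Table 1 summarizes our results.

| Frames | Worst-case mixing error | Result |
|---|---|---|
| Time-symmetric | at least $1/8$ | Theorem 1 |
| Span contains the constants | optimal order $\sqrt{\log N/N}$ | Corollary 1(b) |
| Any fixed frame | $O(e^{-L_N})$ possible iff $\sum L_N/N^2<\infty$ | Theorems 2, 3 |
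| Truncation error at most $\epsilon$ | optimum $e^{-(1+o(1))\pi N\tan(\pi\epsilon^2/2)}$ | Corollary 1(a) |

*Table 1: Mixing error on a sliding window with $N$ states.*

## 3 Mathematical Preliminaries

### 3.1 Truncation and mixing errors

**Lag coordinates:** Let $\mathcal H=L^2(0,\infty)$, with inner product linear in the first argument. Put $u_T(x)=u(T-x)$ and $p_n(x)=\phi_n(1-x)\mathbf 1_{[0,1]}(x)$, so that $c_n(T)=\langle u_T,p_n\rangle$. Let $V$ be the span of $p_1,\dots,p_N$, and write $\Pi_V$ for the orthogonal projection onto it.

We assume that $p_1,\dots,p_N$ are linearly independent, with dual basis $\widetilde p_n\in V$. If they are dependent, the state produced by Eq. 2 obeys the same linear relations as the coefficients, and SaFARi reduces to a model with $\dim V$ states.

**Definition 1.** The *mixing error* of a truncated frame and a pair $(A,B)$ is

$$\mathrm{mix}=\sup\Big\{\Big\|\sum_{n\le N}y_n(T)\widetilde p_n-\Pi_Vu_T\Big\|:\ T>0,\ \|u\|_{L^2[0,T]}\le1\Big\}.$$

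This quantity is unchanged by a change of basis in $V$ together with the corresponding change of state coordinates. For orthonormal $p_n$, it is the largest value of $|y(T)-c(T)|$ over inputs of unit energy. In that case, with $k_n(x)=\overline{(e^{-Ax}B)_n}$,

$$\mathrm{mix}=\sup_{|a|=1}\Big\|\sum_{n\le N} a_n(k_n-p_n)\Big\|. \tag{3}$$

**Definition 2.** Let $\nu$ be a probability measure on $\mathbb R$, and let $e_\xi(x)=e^{-i\xi x}\mathbf 1_{[0,1]}(x)$. The *truncation error* is

$$\mathrm{trunc}_\nu=\Big(\int\operatorname{dist}(e_\xi,V)^2\,d\nu(\xi)\Big)^{1/2}.$$

For a stationary signal with unit power and spectral measure $\nu$, this is the root-mean-square distance from the window to $V$.

**Poisson kernel:** Let $P_a(\xi)=a/(\pi(a^2+\xi^2))$ and $\nu_a=P_a*\nu$. We use

$$P_a*P_b=P_{a+b},\qquad P_b\le\max(a/b,b/a)\,P_a,\qquad |P_a'|\le P_a/a. \tag{4}$$

### 3.2 The subspace generated by an SSM

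We use the following standard facts (Garnett, 1981; Nikolski, 1986).

**Hardy space:** The Laplace transform $g\mapsto\hat g$ identifies $\mathcal H$ with $H^2$ of the right half-plane, and $|\hat g(s)|\le\|g\|/\sqrt{2\operatorname{Re}s}$. Each $f\in H^\infty$ gives a multiplication operator $M_f$ of norm $\|f\|_\infty$. The adjoint of $M_{e^{-as}}$ is the backward shift $S_a^*g=g(\cdot+a)$. If $f\ne0$ has inner factor $\Theta$, then $\ker M_f^*=(\Theta H^2)^\perp$.

**Takenaka–Malmquist basis:** Let $\Theta$ be a finite or infinite Blaschke product with zeros $z_j=a_j-i\omega_j$, where $a_j>0$. The space $K(z_1,z_2,\dots)=(\Theta H^2)^\perp$ has the orthonormal basis

$$\hat g_j(s)=\frac{\sqrt{2a_j}}{s+\bar z_j}\prod_{l<j}\frac{s-z_l}{s+\bar z_l},\qquad\text{and}\qquad|\hat g_j(-i\xi)|^2=2\pi P_{a_j}(\xi-\omega_j). \tag{5}$$

Every $N$-dimensional subspace of $\mathcal H$ invariant under all $S_a^*$ has the form $K(z_1,\dots,z_N)$ and consists of exponential polynomials.

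**Interpolation** (Sarason, 1967, Theorem 1 and Proposition 5.1): If $K=K(z_1,\dots,z_N)$ and $f\in H^\infty$, there is a constant multiple $\psi$ of a finite Blaschke product such that $M_\psi^*|_K=M_f^*|_K$ and $\|\psi\|_\infty=\|M_f^*|_K\|$.

**Lemma 1.** *If $\mathrm{mix}\le\delta<1$, the kernels $k_n$ span a space $K=K(z_1,\dots,z_N)$ with $\|\Pi_K-\Pi_V\|\le\delta$ and $\|S_1^*|_K\|\le\delta$.*

See Appendix A.1.

## 4 Mixing error of a fixed frame

### 4.1 Time-symmetric frames

Call $V$ *time-symmetric* if it is preserved by $p(x)\mapsto p(1-x)$ or by $p(x)\mapsto\overline{p(1-x)}$. Examples are the polynomials of degree below $N$, any set of Fourier modes, splines on uniform knots, and prolate spheroidal functions.

**Theorem 1.** *If $V$ is time-symmetric, then $\mathrm{mix}\ge1/8$ for every $N\ge 1$ and every $(A,B)$.*

The proof is in Appendix A.2. A frame with small mixing error must therefore treat the two ends of the window differently.

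### 4.2 A limit for all frames

Fix an infinite frame, choose any $N$-state SSM for each $N$, and write $\mathrm{mix}_N$ for the resulting error.

**Theorem 2.** *For every such choice, $\mathrm{mix}_N>0$ and*

$$\sum_{N\ge1}\frac{\log^+(1/\mathrm{mix}_N)}{N^2}<\infty .$$

The proof, in Appendix A.3, uses only that one nonzero frame element is tracked by a linear readout of $N$ states.

### 4.3 Renewal bases

Theorem 2 is the only obstruction.

**Theorem 3.** *Let $L_N\ge0$ be nondecreasing with $\sum L_N/N^2<\infty$. There is an orthonormal basis of $L^2[0,1]$, made of smooth functions, whose translated-SaFARi models satisfy $\mathrm{mix}_N\le e^{-L_N}$ for all sufficiently large $N$.*

The basis consists of exponentials that are switched on smoothly at the old end of the window. For a suitable bump function $\varrho$, put

$$\chi_\lambda(t)=\int_0^te^{\lambda(t-v)}\varrho(v)\,dv,\qquad\Delta(\lambda)=1-\chi_\lambda(1), \tag{6}$$

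and orthonormalize the functions $\chi_\lambda$ at the zeros of $\Delta$. Since $\Delta=0$ is the characteristic equation of a renewal equation (Bellman & Cooke, 1963), we call this a *renewal basis*. Differentiation takes its first $N$ elements out of their span only in the direction of $\varrho$, and the mixing error is at most the distance from $\varrho$ to that span. The proof is in Appendix A.4.

## 5 The trade-off between mixing and truncation

We now allow the frame to depend on $N$ and on the signal class.

### 5.1 The damped Fourier basis

Fix $L>0$, put $r=e^{-L}$, and enumerate $\mathbb Z$ as $m_1,m_2,\dots$. Let $g_j$ be given by Eq. 5 with $z_j=L-2\pi im_j$. The *damped Fourier basis* is

$$\phi_j(t)=(1-r^2)^{-1/2}g_j(1-t).$$

Its first $N$ elements span the functions $e^{(L+2\pi im)t}$ with $m\in\Lambda=\{m_1,\dots,m_N\}$.

**Theorem 4.** *The $\phi_j$ form an orthonormal basis of $L^2[0,1]$, and its translated-SaFARi matrices are*

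$$A_{nj}=\frac{2L}{e^{2L}-1}+\begin{cases}2L&n>j\\ L-2\pi im_n&n=j\\0&n<j,\end{cases}\qquad B_n=\sqrt{\frac{2L}{1-r^2}}. \tag{7}$$

*For every $N$, $\mathrm{mix}\le r+r^2$ and*

$$\operatorname{dist}(e_\xi,V)^2=\frac{|1-re^{i\xi}|^2}{1-r^2}\sum_{m\notin\Lambda}2\pi P_L(\xi-2\pi m). \tag{8}$$

See Appendix A.5. As $L\to0$, Eq. 7 becomes SaFARi's translated Fourier model in the complex exponential basis.

### 5.2 Error bound and optimality

For an integrable $w\ge0$, define

$$\mathcal T_N(w)=\inf_{|\Omega|=2\pi N}\int_{\mathbb R\setminus\Omega}w(\xi)\,d\xi .$$

This is the power left outside the best set of frequencies of total length $2\pi N$.

**Theorem 5.** *Let $N\ge1$, $L\ge3$ and $\delta=e^{-L}$. Let $\nu$ be any probability measure, and put $\mathcal T=\mathcal T_N(P_L*\nu)$.*

*(a) Every $N$-element frame that has $\mathrm{mix}\le\delta$ for some $(A,B)$ satisfies*

$$\mathrm{trunc}_\nu\ \ge\ \sqrt{(1-3/L)\,\mathcal T}-3\delta .$$

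*(b) Let $\Lambda$ consist of $N$ integers $m$ with the largest values of $\nu_L(2\pi m)$. The damped Fourier SaFARi model with frequencies $\Lambda$ and damping $L+\delta$ has $\mathrm{mix}\le\delta$ and*

$$\mathrm{trunc}_\nu\ \le\ e^{2/L}\sqrt{\mathcal T}.$$

The proof is in Appendix A.6. It completes the eigenvalues of $A$ to the zero set of a function $e^{-s}-\psi(s)$, in the spirit of the theory of exponential bases (Hruščëv et al., 1981). The added zeros control the truncation error, and a Jensen formula bounds their contribution from below.

The optimal truncation error is thus $(1+o(1))\sqrt{\mathcal T}$ whenever $\delta=o(\sqrt{\mathcal T})$, uniformly in $N$ and $\nu$. Since $\nu_L$ is an average of translates of $P_L$,

$$\mathcal T\ \ge\ \mathcal T_N(P_L)=\frac2\pi\arctan\frac{L}{\pi N}, \tag{9}$$

so this regime includes every $\delta\le N^{-1/2}$ as $N\to\infty$. For a signal with covariance $e^{-a|t|}$, one has $\mathcal T=\frac2\pi\arctan\frac{L+a}{\pi N}$. The mixing constraint simply adds $L$ to the decorrelation rate.

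**Corollary 1.** *(a) Fix $\nu$ and $0<\epsilon<1$. Let $\delta_N$ be the infimum of $\mathrm{mix}$ over $N$-element frames with $\mathrm{trunc}_\nu\le\epsilon$ and over all $(A,B)$. Then*

$$\lim_{N\to\infty}\frac1N\log\frac1{\delta_N}=\pi\tan\frac{\pi\epsilon^2}{2},$$

*and damped Fourier SaFARi attains this exponent.*

*(b) The infimum of $\mathrm{mix}$ over $N$-element frames whose span contains the constants, and over all $(A,B)$, is of exact order $\sqrt{\log N/N}$.*

See Appendix A.7. As an illustration, take $N=500$ and $\delta=10^{-3}$. By Eq. 8, the damped Fourier basis loses about $0.3\%$ of the energy of a constant signal. The Legendre basis loses none, but its mixing error is at least $0.125$.

## 6 Computational efficiency

Both constructions have structured state matrices. For a renewal basis, Appendix A.4 gives $A_{nj}=B_n\langle\phi_j,\varrho\rangle$ for $n<j$, and $A+A^*=BB^*$. Each strict triangle of $A$ therefore agrees with a rank-one matrix, and the same is true of Eq. 7. A product with $A$ takes two cumulative sums and $O(N)$ operations.

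For Eq. 7, a bilinear time step also costs $O(N)$, by forward substitution with a running sum and the Sherman–Morrison formula. In both constructions $A+A^*\succeq0$, so the bilinear transition matrix is a contraction for every step size. No diagonalization is required.

## 7 Conclusions

A sliding window admits no frame with zero mixing error, but it admits frames whose error decays almost exponentially, and the attainable rates are described by one summability condition. Such frames must be asymmetric in time and cannot reproduce constants exactly. At a prescribed small mixing error, a damped Fourier basis with frequencies chosen from the blurred spectrum is asymptotically optimal for every stationary signal class.

These results concern worst-case mixing in continuous-time, time-invariant models. A classical basis may still have the smaller total error on a particular smooth signal. Theorems 1 and 5 use one state per frame element, and we do not determine the trade-off with auxiliary states. Discretization error and performance in trained models also remain to be studied.

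## A Appendix

### A.1 The subspace generated by an SSM (Lemma 1)

**Proof:** Take the $p_n$ orthonormal. By Eq. 3, the $k_n$ lie in $\mathcal H$ and are linearly independent. Their span $K$ is invariant under backward shifts because $e^{-A(x+a)}B=e^{-Aa}e^{-Ax}B$. Eq. 3 also gives $\|(I-\Pi_K)\Pi_V\|\le\delta$. For subspaces of equal finite dimension, this norm equals $\|\Pi_K-\Pi_V\|$. Finally, elements of $V$ vanish beyond $x=1$, so $\|S_1^*g\|\le\operatorname{dist}(g,V)\le\delta\|g\|$ for $g\in K$. $\square$

### A.2 Time-symmetric frames (Theorem 1)

**Proof:** Assume $\delta=\mathrm{mix}<1$. For a linear or antilinear contraction $X$ of $L^2[0,1]$, put $d(X)=\|(I-\Pi_V)X\Pi_V\|$. Then $d(XY)\le d(X)+d(Y)$. Lemma 1 and the invariance of $K$ give $d(S_a^*)\le2\delta$.

Let $J$ be the reflection that preserves $V$, so that $d(J)=0$. For $0\le a\le1$, the operator $Q_a=(JS_a^*)^2$ is multiplication by $\mathbf 1_{[a,1]}$. Hence $d(Q_a)\le4\delta$.

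The largest eigenvalue of $\Pi_VQ_a|_V$ moves continuously from $1$ to $0$, so it equals $1/2$ for some $a$. A corresponding unit eigenvector $p$ has $\|Q_ap\|^2=1/2$ and $\|\Pi_VQ_ap\|^2=1/4$. Thus $d(Q_a)\ge1/2$, and $\delta\ge1/8$. $\square$

### A.3 The limit for all frames (Theorem 2)

**Proof:** Let $p=p_1/\|p_1\|$, and consider $N$ with $\mathrm{mix}_N<1$. Pairing the error in Definition 1 with $p$ shows that some combination of the kernels lies within $\mathrm{mix}_N$ of $p$. That combination is analytic, so $\mathrm{mix}_N>0$. Its backward shifts span a space $K=(\Theta H^2)^\perp$, where $\Theta$ is a Blaschke product of degree at most $N$. Put $g=\Pi_Kp$, so that $\|g\|\le1$ and $\|p-g\|\le\mathrm{mix}_N$.

Write $L_N=\log^+(1/\mathrm{mix}_N)$ and $\sigma=\sigma_N=\min(L_N,N)$. Indices with $\sigma<2$ contribute a finite amount to the sum, so assume $\sigma\ge2$.

**Step 1: a fixed function is small on a long segment.** Let $\ell\in(0,1]$ be the right endpoint of the essential support of $p$, and set

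$$G(s)=\int_0^\ell\overline{p(\ell-x)}\,e^{-sx}dx .$$

Then $|G|\le1$ in the right half-plane, and $G=e^{-\ell s}\,\overline{\hat p}$ on the imaginary axis. By Eq. 5, $\Theta\overline{\hat g}$ agrees on that axis with a rational function $\tilde g\in H^2$ of norm $\|g\|$. Therefore $\Theta G-e^{-\ell s}\tilde g\in H^2$ has norm $\|p-g\|\le e^{-\sigma}$. On the line $\operatorname{Re}s=\sigma$, this gives

$$|\Theta G|\le\frac{e^{-\ell\sigma}+e^{-\sigma}}{\sqrt{2\sigma}}\le e^{-\ell\sigma}.$$

For $\operatorname{Re}\zeta>0$ and $s=\sigma+i\xi$,

$$\int_{\mathbb R}\log\Big|\frac{s+\bar\zeta}{s-\zeta}\Big|\,d\xi=2\pi\min(\sigma,\operatorname{Re}\zeta). \tag{A.1}$$

So $-\log|\Theta|$ has integral at most $2\pi N\sigma$ on this line. With $R=4\pi N/\ell$, we obtain

$$\int_R^{2R}-\log|G(\sigma+i\xi)|\,d\xi\ \ge\ \ell\sigma R/2. \tag{A.2}$$

**Step 2: the total amount of smallness is finite.** We split a potential into near and far parts, as in the classical Ahlfors–Heins argument. By the choice of $\ell$, the inner part of $G$ has no factor $e^{-as}$ with $a>0$. The canonical factorization therefore reads

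$$-\log|G(s)|=\int\mathcal K(s,\zeta)\,d\mu(\zeta),\qquad\int\frac{d\mu(\zeta)}{1+|\zeta|^2}<\infty,$$

for a positive measure $\mu$ on the closed half-plane. On the boundary, $\mathcal K$ is the Poisson kernel. Each zero $\zeta$ of $G$ carries mass $2\pi\operatorname{Re}\zeta$, and there $\mathcal K$ is the integrand of Eq. A.1 divided by $2\pi\operatorname{Re}\zeta$. In both cases,

$$0\le\mathcal K(s,\zeta)\le\frac{\operatorname{Re}s}{\pi|s-\zeta|^2},\qquad\int_{\mathbb R}\mathcal K(\sigma+i\xi,\zeta)\,d\xi\le1 .$$

Let $E_N=\{R/2\le|\zeta|\le6R\}$. On the segment in Eq. A.2 we have $R\le|s|<3R$, so $|s-\zeta|\ge\max(R,|\zeta|)/2$ for $\zeta\notin E_N$. These $\zeta$ contribute at most

$$\frac{4\sigma}\pi\int\max(R,|\zeta|)^{-2}\,d\mu$$

to $-\log|G(s)|$. By dominated convergence, this is at most $\ell\sigma/4$ for large $N$. Eq. A.2 now gives

$$\mu(E_N)\ge\ell\sigma R/4=\pi N\sigma_N .$$

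Since $\mu(E_N)=o(N^2)$, we have $\sigma_N=o(N)$, so $\sigma_N=L_N$ for large $N$. A point $\zeta$ belongs to $E_N$ only when $N$ is comparable to $|\zeta|$. Hence

$$\sum_N\frac{\mu(E_N)}{N^3}\le C\int\frac{d\mu}{1+|\zeta|^2}<\infty,$$

and $\sum L_N/N^2<\infty$. $\square$

### A.4 Renewal bases (Theorem 3)

**Proof:** We use the two-constants theorem in the following form. There is an absolute $\kappa>0$ with this property: if $U$ is analytic on $2R\le|\lambda|\le8R$, $|U|\le M$ there, and $|U|\le\eta$ where $\operatorname{Re}\lambda\le0$, with $\eta\le1\le M$, then $|U|\le\eta^\kappa M$ on $|\lambda|=4R$. One may take $\kappa$ to be the least harmonic measure, seen from that circle, of the left half of the boundary of the annulus.

**Step 1: the bump function.** Put $n_j=\lceil2L_{2^{j+7}}/\kappa\rceil+j^3$. The hypotheses give $\sum n_j2^{-j}<\infty$. Choose $j_0\ge1$ with $\sum_{j\ge j_0}n_j2^{1-j}\le1$.

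Let $\varrho_0$ be the density of a sum of independent uniform variables, of which $n_j$ are uniform on $[0,2^{1-j}]$ for each $j\ge j_0$ (Hörmander, 1983, §1.3). It is smooth on $\mathbb R$, it is supported in $[0,1]$, and its support contains $0$. The derivative of a uniform density at level $j$ has total variation $2^j$. Differentiating $k$ such factors once each gives

$$\|\varrho_0^{(k)}\|_\infty\le2^{j_0}2^{jk}\qquad(j>j_0,\ 0\le k\le n_j). \tag{A.3}$$

Use $\varrho=e^{i\vartheta}\varrho_0$ in Eq. 6. Then

$$\sup_{0\le t\le1}|\chi_\lambda(t)|\le1+|\chi_\lambda(1)|. \tag{A.4}$$

For $\operatorname{Re}\lambda\le0$ this follows from Eq. 6. Otherwise it follows from $\chi_\lambda(t)=e^{\lambda(t-1)}\chi_\lambda(1)-\int_t^1e^{\lambda(t-v)}\varrho(v)\,dv$.

We choose the phase by Cartan's averaging argument. Let $X_j(\vartheta)$ be the mean over $|\lambda|=2^{j+4}$ of the nonnegative function

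$$\log\frac{1+|\chi_\lambda(1)|}{|\Delta(\lambda)|}.$$

The mean of $\log|1-e^{i\vartheta}w|$ over $\vartheta$ is $\log^+|w|$, so the mean of $X_j$ over $\vartheta$ is at most $\log2$. Thus $\sum X_j/j^2<\infty$ for almost every $\vartheta$. Fix such a $\vartheta$ with $e^{i\vartheta}\ne1$. Then $X_j\le Cj^2$. Below, $C$ depends only on $\varrho$.

**Step 2: the basis.** We have $\Delta(0)\ne0$ and $|\Delta(\lambda)|\le1+e^{|\lambda|}$. By Jensen's formula on the disc of radius $eR$, there are at most $3R$ zeros in $|\lambda|\le R$ for large $R$.

List the zeros by increasing modulus. For a zero of multiplicity $m$, list the functions $\chi_\lambda,\partial_\lambda\chi_\lambda,\dots,\partial_\lambda^{m-1}\chi_\lambda$. The operator $Df=f'-f(1)\varrho$ satisfies

$$D\chi_\lambda=\lambda\chi_\lambda+\Delta(\lambda)\varrho .$$

Differentiating in $\lambda$ shows that the listed functions form, up to scaling, Jordan chains of $D$. They are therefore linearly independent, and the span $W_N$ of the first $N$ is $D$-invariant. Let $\phi_1,\phi_2,\dots$ be their Gram–Schmidt orthonormalization.

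**Step 3: the main estimate.** Let $j$ be large, $R=2^j$ and $n=n_j$. Let $h\in L^2[0,1]$ be a unit vector orthogonal to all listed functions with $|\lambda|\le16R$. Then

$$F(\lambda)=\langle\chi_\lambda,h\rangle/\Delta(\lambda)$$

is analytic on $|\lambda|\le16R$. By Eq. A.4 and the Poisson inequality, $\log|F|\le3X_j\le Cj^2$ on $|\lambda|\le8R$.

Integration by parts gives

$$\chi_\lambda(t)=-\sum_{k<n}\frac{\varrho^{(k)}(t)}{\lambda^{k+1}}+\frac1{\lambda^n}\int_0^te^{\lambda(t-v)}\varrho^{(n)}(v)\,dv .$$

Put $H(\lambda)=-\sum_{k<n}\langle\varrho^{(k)},h\rangle\lambda^{-k-1}$. By Eq. A.3, $|H|\le C/R$ for $|\lambda|\ge2R$. If also $\operatorname{Re}\lambda\le0$, the remainder above is at most $C2^{-n}$. All derivatives of $\varrho$ vanish at $1$, so $|\Delta-1|\le C2^{-n}$ there as well. Hence $|F-H|\le C2^{-n}$ on the left half of the annulus $2R\le|\lambda|\le8R$. The two-constants theorem gives, for large $j$,

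$$|F-H|\le2^{-\kappa n_j}e^{Cj^2}\le\frac{\exp(-L_{2^{j+7}})}{4R}\qquad\text{on }|\lambda|=4R. \tag{A.5}$$

The integral of $F-H$ around this circle is $2\pi i\langle\varrho,h\rangle$. Therefore

$$|\langle\varrho,h\rangle|\le\exp(-L_{2^{j+7}}). \tag{A.6}$$

**Step 4: completeness.** Suppose a unit vector $h$ is orthogonal to every listed function. Then $F$ is entire, and Eq. A.5 gives $|F|\le C/R$ on arbitrarily large circles. So $F=0$. Now

$$\langle\chi_\lambda,h\rangle=\int_0^1e^{\lambda v}\int_v^1\varrho(t-v)\overline{h(t)}\,dt\,dv,$$

so the inner integral vanishes for $v\in[0,1]$. Equivalently, the convolution of $\varrho$ with $\overline{h(1-\cdot)}$ vanishes on $[0,1]$. By Titchmarsh's theorem (1926), left endpoints of supports add under convolution. The support of $\varrho$ starts at $0$, so $h=0$, a contradiction. The $\phi_n$ are thus an orthonormal basis.

If $2^{j+6}\le N<2^{j+7}$ and $j$ is large, then $N\ge48R$, so $W_N$ contains all listed functions with $|\lambda|\le16R$. By Eq. A.6, the residual $\varrho_N=(I-\Pi_{W_N})\varrho$ satisfies $\|\varrho_N\|\le e^{-L_N}$.

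**Step 5: the mixing error.** Since $\phi_n(0)=0$, Eq. 2 and integration by parts give $A+A^*=BB^*$. Since $W_N$ is $D$-invariant,

$$\phi_n'=\sum_{l\le N}\overline{A_{nl}}\,\phi_l+\phi_n(1)\varrho_N\qquad(n\le N).$$

The exact coefficients therefore obey

$$\dot c=-Ac+B(u-q),\qquad q(T)=\int_0^1u(T-1+t)\,\overline{\varrho_N(t)}\,dt .$$

The error $\varepsilon=y-c$ satisfies $\dot\varepsilon=-A\varepsilon+Bq$ and $\varepsilon(0)=0$, so

$$\frac{d}{dT}|\varepsilon|^2=-|B^*\varepsilon|^2+2\operatorname{Re}(\varepsilon^*Bq)\le|q|^2 .$$

By Young's inequality, $|\varepsilon(T)|\le\|\varrho_N\|_{L^1}\|u\|_{L^2[0,T]}$. Hence $\mathrm{mix}_N\le\|\varrho_N\|\le e^{-L_N}$. $\square$

### A.5 The damped Fourier basis (Theorem 4)

**Proof:** Each $g_j$ is a combination of the functions $e^{-(L+2\pi im)x}$, so $g_j(x+1)=rg_j(x)$. Their inner products over $[0,1]$ are therefore $1-r^2$ times those over $(0,\infty)$, and the $\phi_j$ are orthonormal. They are complete because multiplication by $e^{Lt}$ is invertible on $L^2[0,1]$. The same relation gives

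$$\langle g_j,e_\xi\rangle=(1-re^{i\xi})\,\hat g_j(-i\xi).$$

Parseval's identity and Eq. 5 now give Eq. 8.

Telescoping the product in Eq. 5 yields $(s+\bar z_j)\hat g_j=\sqrt{2L}-2L\sum_{l<j}\hat g_l$. Thus

$$g_j(0)=\sqrt{2L},\qquad g_j'=-\bar z_jg_j-2L\sum_{l<j}g_l .$$

Substituting in Eq. 2 gives $A=A_0+r^2BB^*$, where $A_0$ is the triangular part of Eq. 7. This proves Eq. 7. Moreover,

$$A_0+A_0^*=(1-r^2)BB^*,\qquad A+A_0^*=BB^*,\qquad A+A^*=(1+r^2)BB^*. \tag{A.7}$$

The eigenvalues $z_j$ of $A_0$ are distinct and $e^{-z_j}=r$, so $e^{-A_0}=rI$.

The actual kernel is $b(x)=e^{-Ax}B$, and the ideal kernel is $b_0(x)=e^{-A_0x}B\,\mathbf 1_{[0,1]}(x)$. By Eq. A.7, each of the following integrands is an exact derivative on its support:

$$\int b_0b_0^*=I,\qquad\int bb_0^*=I-re^{-A},\qquad\int bb^*\preceq\frac{I}{1+r^2}.$$

Likewise $\int_0^1e^{-A_0^*x}BB^*e^{-A_0x}dx=I$. Duhamel's formula and the Cauchy–Schwarz inequality give

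$$\|e^{-A}-rI\|=r^2\Big\|\int_0^1e^{-A(1-x)}BB^*e^{-A_0x}dx\Big\|\le r^2 .$$

By Eq. 3, $\mathrm{mix}^2$ is the largest eigenvalue of $\int(b-b_0)(b-b_0)^*$. Hence

$$\mathrm{mix}^2\le\frac1{1+r^2}-1+2r(r+r^2)\le(r+r^2)^2 .\qquad\square$$

### A.6 The trade-off (Theorem 5)

**Proof of (a):** Let $K=K(z_1,\dots,z_N)$ be given by Lemma 1.

**Step 1: completing the eigenvalues.** By Sarason's theorem, there is a constant multiple $\psi$ of a finite Blaschke product with $\|\psi\|_\infty\le\delta$ and $M_\psi^*|_K=S_1^*|_K$. It is nonzero because $S_1^*$ annihilates no nonzero exponential polynomial. Put

$$f(s)=e^{-s}-\psi(s),\qquad K'=\ker M_f^*\supseteq K .$$

The function $f$ is analytic across the imaginary axis and has a nonzero limit as $s\to+\infty$. Its inner factor is therefore a Blaschke product, and the same holds in any half-plane $\operatorname{Re}s>\sigma>0$. List its zeros $z_j=a_j-i\omega_j$, starting with $z_1,\dots,z_N$. Since $e^{-a_j}=|\psi(z_j)|\le\delta$, every $a_j\ge L$.

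For $g\in K'$ we have $S_1^*g=M_\psi^*g\in K'$, so $\|S_n^*g\|\le\delta^n\|g\|$ for all integers $n\ge1$. Summing over unit intervals gives $\int_1^\infty|g|\le2\delta\|g\|$.

If $g$ is a finite combination of the $g_j$ with $j>N$ and $\|g\|=1$, then $g\perp K$, and

$$\operatorname{dist}(e_\xi,V)\ \ge\ \operatorname{dist}(e_\xi,K)-\delta\ \ge\ |\langle g,e_\xi\rangle|-\delta\ \ge\ |\hat g(-i\xi)|-3\delta .$$

By Eq. 5, the supremum of $|\hat g(-i\xi)|^2$ over such $g$ is $2\pi\sum_{j>N}P_{a_j}(\xi-\omega_j)$. Minkowski's inequality in $L^2(\nu)$ gives

$$\mathrm{trunc}_\nu\ge\sqrt\Sigma-3\delta,\qquad\Sigma=2\pi\sum_{j>N}\nu_{a_j}(\omega_j). \tag{A.8}$$

It remains to show that $\Sigma\ge(1-3/L)\mathcal T$.

**Step 2: a Jensen formula.** Let $\sigma=L-1$. For $s=\sigma+\eta-i\xi$ with $0\le\eta\le1/4$, we have $|e^s\psi(s)|\le e^{-3/4}$. So the principal logarithm

$$\log(1-e^s\psi(s))=q_\eta(\xi)+i\alpha_\eta(\xi)$$

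has modulus at most $-\log(1-e^{-3/4})<2/3$ and a bounded derivative. The Cauchy–Riemann equations give $\partial_\eta q=-\partial_\xi\alpha$. Also $\log|f(s)|=-\sigma-\eta+q_\eta(\xi)$.

Factor $f$ into a Blaschke product and an outer function in $\operatorname{Re}s>\sigma$. For $0<\eta\le1/4$, taking logarithms of moduli gives

$$\Gamma_\eta=\eta+P_\eta*q_0-q_\eta, \tag{A.9}$$

where

$$\Gamma_\eta(\xi)=\sum_j\frac12\log\frac{(a_j-\sigma+\eta)^2+(\xi-\omega_j)^2}{(a_j-\sigma-\eta)^2+(\xi-\omega_j)^2}=\pi\sum_j\int_{a_j-\eta}^{a_j+\eta}P_{a-\sigma}(\xi-\omega_j)\,da .$$

**Step 3: the test function.** The density $w=\nu_\sigma$ is positive and real-analytic, and it tends to zero at infinity. Its level sets are null, so there is $\gamma>0$ with $|\{w>\gamma\}|=2\pi N$. Put $h=\min(w,\gamma)$ and

$$\mathcal T'=\mathcal T_N(w)=\int_{\{w<\gamma\}}w .$$

Then $\int h=\mathcal T'+2\pi N\gamma$. We claim that

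$$\|h'\|_1\le\mathcal T'/\sigma,\qquad\|P_\eta*h-h\|_1\le2\eta\mathcal T'/\sigma. \tag{A.10}$$

The first bound follows from $|w'|\le w/\sigma$. For the second, Eq. 4 gives $P_\eta*h\le\min(\gamma,(1+\eta/\sigma)w)$. So the positive part of $P_\eta*h-h$ is at most $(\eta/\sigma)\,w\,\mathbf 1_{\{w<\gamma\}}$. Its negative part has the same integral as its positive part, which proves the claim.

**Step 4: testing the formula.** By Eq. A.9 and integration by parts in $\xi$,

$$\int h\Gamma_\eta=\eta\int h+\int(P_\eta*h-h)\,q_0-\int_0^\eta\!\!\int h'\alpha_v\,d\xi\,dv .$$

Eq. A.10 and the bound $2/3$ on $|q_0|$ and $|\alpha_v|$ give

$$\int h\Gamma_\eta\ \ge\ \eta\Big(2\pi N\gamma+\big(1-\tfrac2\sigma\big)\mathcal T'\Big).$$

In the other direction, $P_{a-\sigma}*h\le\min(\gamma,\nu_a)$. Use the bound $\gamma$ for $j\le N$. For $j>N$, use $\nu_a\le\frac{L}{L-\eta}\nu_{a_j}$, which holds for $|a-a_j|\le\eta$ by Eq. 4. This gives

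$$\int h\Gamma_\eta\ \le\ \eta\Big(2\pi N\gamma+\frac L{L-\eta}\Sigma\Big).$$

Compare the two bounds and let $\eta\to0$ to obtain $\Sigma\ge(1-2/\sigma)\mathcal T'$. Since $\nu_\sigma\ge(\sigma/L)\nu_L$, we conclude that

$$\Sigma\ge\frac{\sigma-2}{L}\,\mathcal T=(1-3/L)\,\mathcal T .$$

With Eq. A.8, this proves (a).

**Proof of (b):** Here $r=\delta e^{-\delta}$, so $r+r^2\le\delta e^{-\delta}(1+\delta)\le\delta$. Theorem 4 gives $\mathrm{mix}\le\delta$. By Eqs. 8 and 4,

$$\mathrm{trunc}_\nu^2\le\frac{1+\delta}{1-\delta}\Big(1+\frac\delta L\Big)\,2\pi\sum_{m\notin\Lambda}\nu_L(2\pi m).$$

Let $w^\flat$ equal $\nu_L(2\pi m)$ on $[2\pi m-\pi,2\pi m+\pi)$. By the choice of $\Lambda$,

$$2\pi\sum_{m\notin\Lambda}\nu_L(2\pi m)=\mathcal T_N(w^\flat).$$

The derivative bound in Eq. 4 gives $w^\flat\le e^{\pi/L}\nu_L$, so $\mathcal T_N(w^\flat)\le e^{\pi/L}\mathcal T$. For $L\ge3$ we have $\delta<0.05$ and $\delta L<0.15$, so the product of the three prefactors is at most $e^{4/L}$. $\square$

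### A.7 Consequences (Corollary 1)

**Proof of (a):** Take $L=\beta N$ with $\beta>0$ fixed. By dominated convergence,

$$|\mathcal T_N(\nu_L)-\mathcal T_N(P_L)|\le\|\nu_L-P_L\|_1\le\int\|P_1(\cdot-\xi/L)-P_1\|_1\,d\nu(\xi)\to0 .$$

By Eq. 9, both bounds in Theorem 5 tend to $\big(\frac2\pi\arctan\frac\beta\pi\big)^{1/2}$. This limit is below $\epsilon$ when $\beta<\pi\tan(\pi\epsilon^2/2)$, so $\delta_N\le e^{-\beta N}$ for large $N$. It is above $\epsilon$ when $\beta>\pi\tan(\pi\epsilon^2/2)$, so $\delta_N\ge e^{-\beta N}$ for large $N$.

**Proof of (b):** Let $\nu$ be the point mass at $0$. A frame whose span contains the constants has $\mathrm{trunc}_\nu=0$. If $\delta=b\sqrt{\log N/N}$ with $b>0$ fixed, then $L\sim\frac12\log N$ and $\mathcal T\sim\log N/(\pi^2N)$. For $b<1/(3\pi)$ and large $N$, Theorem 5(a) rules out $\mathrm{mix}\le\delta$.

For the upper bound, apply Theorem 5(b) with $L=\log N$. It gives a space $V$ with $\mathrm{mix}\le1/N$ and $d=\operatorname{dist}(e_0,V)=O(\sqrt{\log N/N})$. Choose an orthonormal basis of $V$ whose first element is $\Pi_Ve_0/\|\Pi_Ve_0\|$, and express the SSM in these coordinates. Replace that element by $e_0$ and keep the same SSM. The new family is orthonormal, and the replaced element has moved by at most $\sqrt2\,d$. By Eq. 3, its mixing error is at most $1/N+\sqrt2\,d$. $\square$
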